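# A law of large numbers for regularized covectors in regional optimal control problems with nonsmooth interfaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study a Mayer problem with free terminal state whose dynamics changes across a Lipschitz interface. The dynamics and the cost are of class $C^2$, the dynamics is affine in the control, and the strong transverse hypothesis holds. Bayen, Bouali and Nacry obtained a hybrid maximum principle for such problems by mollifying the interface and extracting a convergent subsequence of covectors. We ask whether the whole sequence converges, and whether it finds the covector given by the gradient of the value function.

We answer for almost every initial state whose optimal trajectories all cross the interface before the final time. For interfaces of polyhedral type, the initial values of the covectors converge to minus this gradient. For a general Lipschitz interface, they may diverge almost everywhere on an open set, already in dimension three. Nevertheless, if the mollification radius is at least halved at each step, they visit every neighborhood of the correct value with positive lower frequency, and their arithmetic means converge to it. The error is bounded by a term of iterated logarithm type plus a term measuring the differentiability of the value function. The order of the first term is optimal.

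## 1 Introduction

The covector of the Pontryagin Maximum Principle plays two roles. It is a multiplier, which determines the optimal control through the maximization of the Hamiltonian. It is also a sensitivity: for a smooth problem with free terminal state, its initial value is $-\nabla V(x_0)$ whenever the value function $V$ is differentiable at the initial state $x_0$ (see, *e.g.*, [6, 9]).

In a regional problem, the state space is divided into regions, each with its own dynamics. When the interfaces are smooth and crossed transversally, the Hybrid Maximum Principle (HMP in short) provides a covector that jumps along the normal at each crossing [3, 12], and the link with the value function persists [2]. Haberkorn and Trélat [12] smoothed the dynamics across such an interface and proved convergence of the extremals under uniqueness assumptions.

Bayen, Bouali and Nacry [4] treated an interface $\{\psi=0\}$ where $\psi$ is only locally Lipschitz. They mollify $\psi$ at scales $\varepsilon_k\to0$, take the covectors $p_k$ of the smooth problems, and pass to the limit along a subsequence. The limit jumps along a Clarke subgradient of $\psi$. Their example shows that this condition may leave the covector undetermined. The two roles of the covector can thus separate, which raises a question: *does the sequence $(p_k)$ converge, and does it recover the sensitivity $-\nabla V(x_0)$?*

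We answer it for control-affine problems with $C^2$ data, one interface and free terminal state, under the strong transverse hypothesis of [4]. We consider initial states whose optimal trajectories all cross the interface before the final time. We first check that, where $V$ is differentiable, $-\nabla V(x_0)$ generates a covector of the HMP whose jump is a Fréchet normal to the interface. At such points, this sharpens the condition of [4] and the condition with limiting normals of [8, Theorem 22.20]. We call this covector *exact*. Our main results hold for almost every initial state of the above kind.

- If $\varepsilon_{k+1}\le\varepsilon_k/2$, the arithmetic means of $p_k(0)$ converge to the exact value, which is also a cluster point of $(p_k(0))$ (Theorem 4.1).
- If $\psi$ is of polyhedral type, $p_k(0)$ itself converges to the exact value, with no uniqueness assumption on controls or covectors (Theorem 4.2).
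- For every mollifying kernel in $\mathbb R^3$, there is a Lipschitz interface for which $(p_k(0))$ diverges almost everywhere on an open set, whatever the radii. Some limit jumps are then not even limiting normals (Theorem 4.3).

Convergence of gradients is usually derived from a uniform semiconcavity estimate [6], but here the semiconcavity constants may grow like $1/\varepsilon_k$. Weak convergence and Komlós' theorem [15] only give convergent means along some subsequence, which depends on the problem. Our method rests on the observation that $p_k(0)$, as a function of $x_0$, has nearly the right average on cubes much larger than $\varepsilon_k$, and is nearly constant on most cubes much smaller than $\varepsilon_k$. The errors therefore behave like martingale differences. This way of treating scales comes from the theory of Bloch and Zygmund functions [1, 16]. To our knowledge, it has not been applied to multipliers.

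Section 2 states the problem. Section 3 establishes estimates on the regularized value functions and constructs the exact covector. Section 4 proves the three theorems, and Section 5 discusses their scope.

## 2 Statement of the problem

### 2.1 Notation and preliminaries

We write $\cdot$ and $|\cdot|$ for the Euclidean inner product and norm, $B(x,r)$ for open balls, and $\partial_C$ for the Clarke subdifferential. The letters $C$ and $c$ denote positive constants that may change from line to line.

- A vector $q$ is a *Fréchet normal* to a set $S$ at $y\in S$ if $q\cdot(y'-y)\le o(|y'-y|)$ as $y'\to y$ in $S$. A *limiting normal* at $y$ is a limit of Fréchet normals at points tending to $y$.
- A function $w$ on an open convex set is *$\Lambda$-semiconcave* if $w-\Lambda|\cdot|^2/2$ is concave. For each $x$ there is then a vector $v$ such that $w(x')\le w(x)+v\cdot(x'-x)+\Lambda|x'-x|^2/2$ for all $x'$. One has $v=\nabla w(x)$ at points of differentiability, and $v=0$ at local minima.

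### 2.2 Problem statement

The following hypotheses are in force throughout. Let $T>0$, let $U\subset\mathbb R^m$ be nonempty, compact and convex, and let $\mathcal U$ be the set of measurable maps $[0,T]\to U$. For $i=1,2$, let
$$f_i(x,u)=a_i(x)+B_i(x)u,$$
where $a_i,B_i$ are of class $C^2$ on $\mathbb R^n$ with at most linear growth. Let $g:\mathbb R^n\to\mathbb R$ be of class $C^2$ and let $\psi:\mathbb R^n\to\mathbb R$ be locally Lipschitz. Set $X_1=\{\psi<0\}$, $X_2=\{\psi>0\}$ and $\Gamma=\{\psi=0\}$.

**Assumption 2.1** (strong transverse hypothesis). *One has $v\cdot f_i(x,u)>0$ for all $x\in\Gamma$, $v\in\partial_C\psi(x)$, $u\in U$ and $i=1,2$.*

A *process* is a pair $(x,u)$, with $x$ absolutely continuous and $u\in\mathcal U$, such that for a.e. $t$ there is $i$ with $x(t)\in X_i$ and $\dot x(t)=f_i(x(t),u(t))$. We consider
$$V(x_0):=\inf\{g(x(T))\;;\;(x,u)\text{ is a process},\ x(0)=x_0\}.\tag{P}$$
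As recalled below, optimal processes exist, and a process meets $\Gamma$ at most once, at its *crossing time* $\tau$. We set
$$\Omega:=\{x_0\in X_1\;;\;x(T)\in X_2\text{ for every optimal process from }x_0\}.$$

**Definition 2.1.** *Let $(x,u)$ be a process with crossing time $\tau\in(0,T)$, and write $f=f_1$ before $\tau$ and $f=f_2$ after $\tau$. A* covector *is a function $p$, absolutely continuous on each side of $\tau$, such that*

(i) $\dot p=-D_xf(x,u)^\top p$ *a.e.;*

(ii) $p(T)=-\nabla g(x(T))$;

(iii) $u(t)$ *maximizes $p(t)\cdot f(x(t),\cdot)$ over $U$ for a.e. $t$;*

(iv) *the jump $q:=p(\tau^+)-p(\tau^-)$ belongs to $\mathbb R\,\partial_C\psi(x(\tau))$;*

(v) $p\cdot f(x,u)$ *is a.e. equal to a constant on $[0,T]$.*

*It is* exact *if $V$ is differentiable at $x(0)$ and $p(0)=-\nabla V(x(0))$.*

Conditions (i)–(v) are those of [4, Theorem 4.1].

## 3 Regularization of the interface and sensitivity analysis

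### 3.1 The regularized problems

Fix a $C^1$ probability density $\rho$ on $\mathbb R^n$, supported in the closed unit ball, and positive radii $\varepsilon_k\to0$. Let $\psi_k$ be the convolution of $\psi$ with $\varepsilon_k^{-n}\rho(\cdot/\varepsilon_k)$. Replacing $\psi$ by $\psi_k$ defines an interface $\Gamma_k$, a problem $(\mathrm P_k)$, its value $V_k$ and its covectors. The index $k=\infty$ refers to the original problem.

Our arguments are local in the initial state. We therefore work in a fixed ball containing all the curves under consideration, and with $k$ large. On this ball,
$$|\psi_k-\psi|\le C\varepsilon_k,\qquad|\nabla\psi_k|\le C,\qquad|D^2\psi_k|\le C/\varepsilon_k.\tag{3.1}$$
The graph of $\partial_C\psi$ is closed, and $\nabla\psi_k(x)$ is an average of gradients of $\psi$ over $B(x,\varepsilon_k)$. Hence there are $\kappa,\delta_0>0$ such that, for all large $k\le\infty$,
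$$v\cdot f_i(x,u)\ge\kappa\quad\text{if }|\psi_k(x)|\le\delta_0,\ v\in\partial_C\psi_k(x),\ u\in U,\ i=1,2.\tag{3.2}$$
Along any process, $\psi_k\circ x$ is thus strictly increasing while it is close to zero. So it vanishes at most once, and passes from negative to positive values.

**Lemma 3.1.** *Let $k\le\infty$ be large, $u\in\mathcal U$, $\tau\in(0,T)$, and let $\alpha:[0,T]\to[1/2,2]$ be measurable with integral $T$. Suppose that the absolutely continuous curve $z$ satisfies*
$$\dot z=\alpha f_1(z,u)\ \text{ on }[0,\tau],\qquad\dot z=\alpha f_2(z,u)\ \text{ on }[\tau,T].\tag{3.3}$$
*If $z(\tau)\in\Gamma_k$, then $V_k(z(0))\le g(z(T))$.*

*Proof.* By (3.2), $\psi_k\circ z$ is negative before $\tau$ and positive after $\tau$. The change of time $t\mapsto\int_0^t\alpha$ turns $z$ into a process of $(\mathrm P_k)$. $\square$

We shall also use a standard compactness property. Take processes of $(\mathrm P_{k_j})$, where $k_j$ is constant or tends to infinity, with initial states converging to a point of $X_1$. If there is no crossing, set the crossing time equal to $T$. Along a subsequence, the controls converge weakly in $L^2$ and the crossing times converge. Since the dynamics is affine in the control, the trajectories converge uniformly, and the transition matrices of the linearized equations converge on each of the two arcs. By (3.2), the limit is a process of the limit problem. In particular, optimal processes exist.

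### 3.2 Estimates on the value functions

**Lemma 3.2.** *Given $\eta_0>0$, there are $r,C>0$ with the following property for all large $k,l\le\infty$. Let $(x,u)$ be a process of $(\mathrm P_k)$ from $x_0$, with crossing time $\tau\in[\eta_0,T-\eta_0]$. Then there is a $C$-Lipschitz function $J\ge V_l$ on $B(x_0,r)$ such that*
$$|J(x_0)-g(x(T))|\le C\|\psi_k-\psi_l\|_\infty.$$
*If $l<\infty$, then $J$ is of class $C^2$ and $|D^2J|\le C/\varepsilon_l$.*

*Proof.* For $0<\eta<\eta_0$ and $|\sigma|\le1/2$, solve (3.3) with
$$z(0)=\xi,\qquad\alpha=1+\sigma\big(\mathbf 1_{[\tau-\eta,\tau]}-\mathbf 1_{[T-\eta,T]}\big).$$
The maps $Y(\xi,\sigma):=z(\tau)$ and $Z(\xi,\sigma):=z(T)$ are bounded in $C^2$, uniformly in $u,\tau,\eta$, and
$$\partial_\sigma Y=\int_{\tau-\eta}^\tau f_1(Y,u(t))\,dt+O(\eta^2).$$
If $|\xi-x_0|<r$, then $|Y-x(\tau)|\le C(r+\eta)$. By (3.2), we can thus fix $\eta$ so that $\sigma\mapsto\psi_l(Y(\xi,\sigma))$ increases at a rate of at least $\kappa\eta/2$, for $r$ small and $k,l$ large. Moreover,
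$$|\psi_l(Y(\xi,0))|\le C|\xi-x_0|+\|\psi_k-\psi_l\|_\infty,$$
which is less than $\kappa\eta/4$ for $r$ small and $k,l$ large.

So the equation $\psi_l(Y(\xi,\sigma))=0$ has a unique root $\sigma(\xi)$. It is $C$-Lipschitz, and $|\sigma(x_0)|\le C\|\psi_k-\psi_l\|_\infty$. If $l<\infty$, differentiating the equation twice and using (3.1) gives $|D^2\sigma|\le C/\varepsilon_l$. By Lemma 3.1, the function $J(\xi):=g(Z(\xi,\sigma(\xi)))$ has the required properties. $\square$

**Proposition 3.1.** *Every $\bar x\in\Omega$ is the center of an open ball $O\subset\Omega$ for which there is $L\ge1$ such that, for all large $k$, the optimal processes of $(\mathrm P_k)$ from $O$ cross $\Gamma_k$ in $(0,T)$ and, on $O$,*
$$V,V_k\text{ are }L\text{-Lipschitz},\qquad|V_k-V|\le L\varepsilon_k,\qquad V_k\text{ is }(L/\varepsilon_k)\text{-semiconcave}.\tag{3.4}$$

*Proof.* Lemma 3.2, applied to an optimal process from $\bar x$, gives $\limsup V_k(\xi)\le V(\bar x)$ as $\xi\to\bar x$ and $k\to\infty$, the value $k=\infty$ being allowed. Hence any limit of the corresponding optimal processes is optimal from $\bar x$, and ends in $X_2$. By compactness, there are $\eta_0>0$ and a ball $O$ such that all optimal processes of $(\mathrm P_k)$ from $O$ cross in $[\eta_0,T-\eta_0]$, for all large $k\le\infty$.

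Shrink $O$ so that its diameter is less than $r$, and apply Lemma 3.2 to these processes. The choice $l=k$ gives, at each point of $O$, a function $J$ touching $V_k$ from above. This proves the first and third properties. Taking one index equal to $k$ and the other equal to $\infty$, in both orders, proves the second. $\square$

### 3.3 The exact covector

The next proof parametrizes processes by their crossing point and lets the initial state move. In the nonhybrid setting, a related argument propagates subgradients of $V$ along optimal trajectories [5].

**Proposition 3.2.** *Suppose that $V$ is differentiable at $x_0\in\Omega$. Then every optimal process from $x_0$ has a unique exact covector, and its jump is a Fréchet normal to $\Gamma$.*

*The same holds for $(\mathrm P_k)$ when $k$ is large and $V_k$ is differentiable at $x_0$. In that case, the process has no other covector.*

*Proof.* Let $(x,u)$ be optimal, with crossing point $y=x(\tau)$. Conditions (i), (ii) and $p(0)=-\nabla V(x_0)$ determine $p$ on both arcs. Let $q$ be its jump.

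Take $y'\in\Gamma$ near $y$, a control $w\in\mathcal U$, a function $\zeta\in L^\infty(0,T)$ with zero mean, and a small $\lambda\ge0$. Solve (3.3) with $z(\tau)=y'$, with $\alpha=1+\lambda\zeta$ and with the control $u+\lambda(w-u)$. Lemma 3.1 gives $V(z(0))\le g(z(T))$. Since $V(x_0)=g(x(T))$, this yields
$$\big[p\cdot(z-x)\big]_0^T\le o(|y'-y|+\lambda).$$
Differentiating $p\cdot(z-x)$ on each arc, we obtain
$$q\cdot(y'-y)+\lambda\int_0^Tp\cdot\big(\zeta f(x,u)+f(x,w)-f(x,u)\big)\,dt\le o(|y'-y|+\lambda).$$
With $y'=y$, this gives (iii) and (v). With $\lambda=0$, it shows that $q$ is a Fréchet normal.

By [18, Theorem 6.11], $q$ is the gradient at $y$ of a $C^1$ function whose restriction to $\Gamma$ is maximal at $y$. Since $0\notin\partial_C\psi(y)$, the multiplier rule [7, Theorem 6.1.1] gives (iv).

The same proof applies to $(\mathrm P_k)$. For this problem, $p(\tau^+)$ is determined by (i) and (ii), and any covector has a jump of the form $\nu\nabla\psi_k(y)$. By (iii) and (v),
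$$\max_{\omega\in U}\big(p(\tau^+)-\nu\nabla\psi_k(y)\big)\cdot f_1(y,\omega)=\max_{\omega\in U}p(\tau^+)\cdot f_2(y,\omega).$$
The left side is strictly decreasing in $\nu$ by (3.2), so $\nu$ is unique. $\square$

From now on, $(x_k,u_k)$ is any optimal process of $(\mathrm P_k)$ from $x_0$, and $p_k$ is its covector, with jump $q_k$. By Rademacher's theorem and Proposition 3.2, for a.e. $x_0\in\Omega$,
$$p_k(0)=-\nabla V_k(x_0)\quad\text{for all large }k.\tag{3.5}$$
In sums over $k$, the finitely many terms that may be undefined are replaced by zero.

## 4 Asymptotic behavior of the covectors

### 4.1 Two auxiliary results

The first lemma uses the telescoping decomposition of McLeish [17] and Freedman's inequality [10]. We use the latter in the following form. If a martingale $(M_i)$ with $M_0=0$ has increments bounded by $b$, and the sum of their conditional variances is at most $v$, then
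$$\mathbb P\big(\max_i|M_i|\ge\sqrt{2vt}+2bt\big)\le2e^{-t}\qquad(t>0).\tag{4.1}$$

**Lemma 4.1.** *Let $(\mathcal F_k)_{k\in\mathbb Z}$ be a filtration, trivial for $k\le0$, with conditional expectations $\mathbb E_k$. Suppose that the real random variables $d_k$, $k\ge1$, satisfy, for some constant $A$,*
$$|d_k|\le A,\qquad|\mathbb E_{k-j}d_k|\le A2^{-j}\ \ (0\le j\le k),\qquad\mathbb E_k|d_k-\mathbb E_{k+j}d_k|\le A2^{-j}\ \ (j\ge0).\tag{4.2}$$
*Then, almost surely, $|\sum_{k\le K}d_k|\le CA\sqrt{K\log\log K}$ for all large $K$, where $C$ is an absolute constant.*

*Proof.* We may take $A=1$. For $j\ge1$, set
$$e_{k,j}:=(\mathbb E_{k+j}-\mathbb E_{k+j-1})d_k+(\mathbb E_{k-j+1}-\mathbb E_{k-j})d_k.$$
The second term vanishes when $j>k$. The variable $e_{k,j}$ is $\mathcal F_{k+j}$-measurable, and
$$\mathbb E_{k-j}e_{k,j}=0,\qquad|e_{k,j}|\le4,\qquad\mathbb E_{k-j}e_{k,j}^2\le4\,\mathbb E_{k-j}|e_{k,j}|\le24\cdot2^{-j}.$$
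Thus, as $k$ runs through a residue class modulo $2j$, the $e_{k,j}$ are martingale differences.

Fix $K\ge16$ and set $J=\lceil2\log_2K\rceil$. For each $j\le J$, apply (4.1) to each of the $2j$ classes, with $k\le K$ and $t=t_j:=j+2\log\log K$. Outside an event of probability at most $\sum_j4je^{-t_j}\le C(\log K)^{-2}$, we get
$$\max_{K'\le K}\Big|\sum_{k\le K'}\sum_{j\le J}e_{k,j}\Big|\le\sum_{j\le J}2j\Big(\sqrt{48K2^{-j}t_j}+8t_j\Big)\le C\sqrt{K\log\log K}.$$

The remainder is
$$d_k-\sum_{j\le J}e_{k,j}=(d_k-\mathbb E_{k+J}d_k)+\mathbb E_{k-J}d_k.$$
We have $\sum_{k\le K}|\mathbb E_{k-J}d_k|\le\sum_{k\le K}(2^{-k}+2^{-J})\le2$. By Markov's inequality, $\sum_{k\le K}|d_k-\mathbb E_{k+J}d_k|\le1$ outside an event of probability at most $K2^{-J}\le1/K$. The exceptional probabilities are summable along $K=2^i$, and the Borel–Cantelli lemma concludes. $\square$

**Lemma 4.2.** *Let $L\ge1$, $\varepsilon>0$ and $\delta\in(0,1]$. Let $R$ be a closed cube of side $r\ge512L\varepsilon/\delta$. Suppose that $w$ is $(L/\varepsilon)$-semiconcave near $R$ and that $|w|\le2L\varepsilon$ on $R$. Then $R$ contains a ball of radius $s=\delta\varepsilon/(16L)$ on which $|\nabla w|\le\delta/4$ a.e.*

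*Proof.* Let $a$ be the center of $R$, and set $\tilde w(x)=w(x)+64L\varepsilon|x-a|^2/r^2$. This function is $\Lambda$-semiconcave with $\Lambda=2L/\varepsilon$. If $z$ minimizes $\tilde w$ over $R$, comparison with $\tilde w(a)$ gives $|z-a|\le r/4$. Hence $\tilde w\le\tilde w(z)+\Lambda s^2/2$ on $B(z,s)$.

Let $x\in B(z,s)$ be a point of differentiability and let $e$ be a unit vector. Since $s\le r/8$, we have $x+se\in R$, so
$$\tilde w(z)\le\tilde w(x+se)\le\tilde w(z)+s\nabla\tilde w(x)\cdot e+\Lambda s^2.$$
Therefore $|\nabla\tilde w(x)|\le\Lambda s=\delta/8$. The gradient of the quadratic term at $x$ has norm at most $64L\varepsilon/r\le\delta/8$. $\square$

### 4.2 The case of a Lipschitz interface

When $V$ is differentiable at $x_0$, we set
$$\omega_k(x_0):=\frac1{\varepsilon_k}\sup_{|h|\le\sqrt n\,\varepsilon_k}\big|V(x_0+h)-V(x_0)-\nabla V(x_0)\cdot h\big|.$$
This quantity tends to zero. It is $O(\varepsilon_k)$ if $V$ has a second order expansion at $x_0$.

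**Theorem 4.1.** *Suppose that the hypotheses of Section 2.2 hold and that $\varepsilon_{k+1}\le\varepsilon_k/2$ for all $k$. Then, for a.e. $x_0\in\Omega$ and every choice of optimal processes of $(\mathrm P_k)$ from $x_0$:*

(i) *the means $\frac1K\sum_{k=1}^Kp_k(0)$ converge to $-\nabla V(x_0)$ and, for all large $K$,*
$$\Big|\frac1K\sum_{k=1}^Kp_k(0)+\nabla V(x_0)\Big|\le C\sqrt{\frac{\log\log K}K}+\frac CK\sum_{k=1}^K\omega_k(x_0);\tag{4.3}$$

(ii) *for every $\delta\in(0,1]$,*
$$\liminf_{K\to\infty}\frac1K\,\#\big\{k\le K\;;\;|p_k(0)+\nabla V(x_0)|\le\delta\big\}\ge c\,\delta^{2n}.$$

*The constants $C,c>0$ can be chosen locally uniformly in $x_0$.*

*Proof.* **Step 1. The filtration.** Let $\ell_k$ be the largest integer power of $2$ not exceeding $\varepsilon_k$. Then $\ell_k\le\varepsilon_k<2\ell_k$ and $\ell_{k+j}\le2^{-j}\ell_k$. A ball $O$ given by Proposition 3.1 is a countable union of dyadic cubes with closure in $O$, each of side $\ell_k$ for some large $k$. Fix such a cube $Q$. After shifting the index, we may suppose that $Q$ has side $\ell_0$ and that (3.4) holds for all $k\ge0$.

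Equip $Q$ with the normalized Lebesgue measure. Let $\mathcal F_k$ be generated by the dyadic subcubes of side $\ell_k$, and be trivial for $k\le0$. Define
$$d_k:=\nabla V_k-\mathbb E_k\nabla V.$$

**Step 2. The components of $d_k$ satisfy (4.2).** Clearly $|d_k|\le2L$. For a Lipschitz function $w$ and a cube $R$ of side $\ell$, integration along coordinate lines gives
$$\Big|\frac1{|R|}\int_R\partial_iw\Big|\le\frac2\ell\sup_R|w|.\tag{4.4}$$
For $0\le j\le k$, we have $\mathbb E_{k-j}d_k=\mathbb E_{k-j}\nabla(V_k-V)$. By (4.4), its components are bounded by $2L\varepsilon_k/\ell_{k-j}\le4L2^{-j}$.

Next, let $R$ be the interior of a dyadic cube of side $\ell_k$ and center $a$. The function $V_k-L|x-a|^2/(2\varepsilon_k)$ is concave and $C$-Lipschitz on $R$. Each diagonal entry of its Hessian is therefore a measure of mass at most $C\ell_k^{n-1}$ on $R$. The other entries are dominated by the diagonal ones, so $|D^2V_k|(R)\le C\ell_k^{n-1}$. The Poincaré inequality for functions of bounded variation, applied on the subcubes of side $\ell_{k+j}$, yields
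$$\mathbb E_k|d_k-\mathbb E_{k+j}d_k|=\mathbb E_k|\nabla V_k-\mathbb E_{k+j}\nabla V_k|\le C\ell_{k+j}/\ell_k\le C2^{-j}.\tag{4.5}$$

**Step 3. Proof of (i).** Lemma 4.1 bounds the partial sums of $d_k(x_0)$ for a.e. $x_0$. Applying (4.4) to $V$ minus its tangent affine function at $x_0$ gives
$$|\mathbb E_k\nabla V(x_0)-\nabla V(x_0)|\le C\omega_k(x_0).$$
Together with (3.5), this proves (4.3).

**Step 4. Proof of (ii).** Fix $\delta\in(0,1]$, and let $M=2^{j_0}$ be the least power of $2$ with $M\ge1024L/\delta$. For $k\ge j_0$, set $\chi_k:=\max(0,1-|d_k|/\delta)$. Let $\bar\chi_k$ be obtained by averaging $\chi_k$ on each dyadic cube of side $M\ell_k$.

The variables $\chi_k-\bar\chi_k$, taken to be zero for $k<j_0$, satisfy (4.2) with a constant depending on $\delta$. Indeed, they are bounded by $1$, and $\mathbb E_{k-j}(\chi_k-\bar\chi_k)=0$ for $j\ge j_0$. Moreover, $\bar\chi_k$ is $\mathcal F_k$-measurable and, by (4.5),
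$$\mathbb E_k|\chi_k-\mathbb E_{k+j}\chi_k|\le\frac2\delta\,\mathbb E_k|d_k-\mathbb E_{k+j}d_k|\le\frac C\delta2^{-j}.$$
By Lemma 4.1, the arithmetic means of $\chi_k-\bar\chi_k$ tend to zero a.e.

Let $V$ be differentiable at $x_0\in Q$, with tangent affine function $\mathcal A$. Let $R$ be the closure of the dyadic cube of side $M\ell_k$ containing $x_0$. On $R$, we have $V-\mathcal A=o(\varepsilon_k)$. For large $k$, it follows that $|V_k-\mathcal A|\le2L\varepsilon_k$ on $R$ and, by (4.4), that $|\mathbb E_k\nabla V-\nabla V(x_0)|\le\delta/4$ a.e. on $R$.

Lemma 4.2, applied to $V_k-\mathcal A$, gives a ball of radius $\delta\varepsilon_k/(16L)$ in $R$ on which $\chi_k\ge1/2$ a.e. The side of $R$ is at most $2048L\varepsilon_k/\delta$, so $\bar\chi_k(x_0)\ge c\delta^{2n}$, with $c$ depending only on $n$ and $L$.

For a.e. $x_0$, the set of indices $k$ with $|d_k(x_0)|<\delta$ thus has lower density at least $c\delta^{2n}$. For all large such $k$, we have $|p_k(0)+\nabla V(x_0)|\le2\delta$. It remains to let $\delta$ run through the negative powers of $2$ and to adjust $c$. $\square$

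These statements on initial values carry over to the whole covector.

**Corollary 4.1.** *Suppose that the hypotheses of Section 2.2 hold, and let $\varepsilon_k\to0$. For a.e. $x_0\in\Omega$:*

(i) *there are an optimal process $(x,u)$ from $x_0$, with exact covector $p$, and a subsequence along which $x_k\to x$ uniformly, $p_k(t)\to p(t)$ for $t\ne\tau$, and $q_k\to q$;*

(ii) *if $\varepsilon_{k+1}\le\varepsilon_k/2$ and the optimal control from $x_0$ is unique, then the arithmetic means of $p_k(t)$, for $t\ne\tau$, and of $q_k$ converge to $p(t)$ and $q$.*

*Proof.* Suppose that $(x_k,u_k)$ converges, in the sense of Section 3.1, to a process $(x,u)$. This process is optimal by (3.4). On the second arc, $p_k$ converges to $p$ by conditions (i) and (ii) of Definition 2.1. On the first arc, including its right endpoint, $p_k$ is the image of the bounded vector $p_k(0)$ under transition matrices that converge to those of $(x,u)$.

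For (i), extract radii that are at least halved at each step. Use Theorem 4.1(ii) to extract again so that $p_k(0)\to-\nabla V(x_0)$, and then apply compactness. For (ii), the whole sequence of processes converges, and Theorem 4.1(i) applies. $\square$

### 4.3 The case of an interface of polyhedral type

**Definition 4.1.** *The function $\psi$ is of* polyhedral type *if, near each $y\in\Gamma$, one can write $\psi=\Phi\circ\varphi$. Here $\varphi$ is a local $C^1$ diffeomorphism with $\varphi(y)=0$, and $\Phi$ is continuous and linear on each of finitely many convex polyhedral cones covering $\mathbb R^n$.*

This class contains the piecewise affine functions. It also contains the functions built by maxima and minima from finitely many $C^1$ functions with linearly independent gradients.

**Theorem 4.2.** *Suppose that the hypotheses of Section 2.2 hold and that $\psi$ is of polyhedral type. Let $\varepsilon_k\to0$. Then $p_k(0)\to-\nabla V(x_0)$ for a.e. $x_0\in\Omega$.*

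*Proof.* Work in a closed ball contained in $O$, and set
$$W_k^x(\xi):=\frac{(V_k-V)(x+\varepsilon_k\xi)}{\varepsilon_k}.$$
By (3.4), these functions are bounded by $L$ and $2L$-Lipschitz. We show that they converge to a constant for a.e. $x$.

**Step 1. For a.e. $x$, $\limsup_kW^x_k(\xi)$ does not depend on $\xi$.** For $\eta\in\mathbb Q^n$, $\beta\in\mathbb Q$ and $k_1$ large, consider the closed set
$$E=\{x\;;\;W_k^x(\eta)\le\beta\text{ for all }k\ge k_1\}.$$
Almost every $x$ is a density point of each of these countably many sets that contains it. If $x$ is a density point of $E$ and $\xi\in\mathbb R^n$, there are points of $E$ of the form $x+\varepsilon_k(\xi-\eta)+o(\varepsilon_k)$. Hence $\limsup_kW_k^x(\xi)\le\beta$, and the claim follows.

Fix such a point $x_0$, at which $V$ is differentiable and (3.5) holds. Write $W_k=W_k^{x_0}$, and let $\overline W$ be the common upper limit. Fix $\xi$. In Steps 2–4 we prove that $\liminf_kW_k(\xi)\ge\overline W$.

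**Step 2. The tangent cone.** Take optimal processes of $(\mathrm P_k)$ from $x_0+\varepsilon_k\xi$, with crossing points $y_k$. Along a subsequence realizing the lower limit, they converge to an optimal process from $x_0$. Let $y$ be its crossing point and $q$ the jump of its exact covector.

Keeping the control and the crossing time of this limit process, solve (3.3) with $\alpha=1$ and $z(\tau)=y'$. Set $S(y')=z(0)$ and $G(y')=g(z(T))$. The adjoint equation gives
$$\nabla G(y)-DS(y)^\top\nabla V(x_0)=-q.\tag{4.6}$$
Define $S_k,G_k$ in the same way from the $k$-th process. They are bounded in $C^2$, and along the subsequence their differentials at $y_k$ converge to those of $S,G$ at $y$.

In Definition 4.1, we may suppose that $D\varphi(y)=I$. Then
$$\psi_k(z)=\varepsilon_k(\Phi*\rho)\big(\varphi(z)/\varepsilon_k\big)+o(\varepsilon_k)\quad\text{as }z\to y,\ k\to\infty.\tag{4.7}$$
Set $\Sigma=\{\Phi=0\}$ and $\Sigma_1=\{\Phi*\rho=0\}$. Fix $u_0\in U$. In the direction $f_1(y,u_0)$, the functions $\Phi$ and $\Phi*\rho$ increase at a rate bounded below, and so does $\psi_k$ near $y$. Since $\Phi*\rho-\Phi$ is bounded, $\Sigma_1$ is nonempty and lies within some distance $R_0$ of $\Sigma$. By Proposition 3.2, $q\cdot a\le0$ for all $a\in\Sigma$. Consequently,
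$$\mu:=\inf_{b\in\Sigma_1}(-q\cdot b)$$
is finite.

**Step 3. $\overline W\le\mu$.** Let $b\in\Sigma_1$. By (4.7), there are points $z_k=y+\varepsilon_kb+o(\varepsilon_k)$ in $\Gamma_k$, for all large $k$ in the full sequence. Lemma 3.1 and (4.6) give
$$(V_k-V)(S(z_k))\le G(z_k)-V(S(z_k))=-\varepsilon_kq\cdot b+o(\varepsilon_k).$$
Thus $\overline W=\limsup_kW_k(DS(y)b)\le-q\cdot b$.

**Step 4. $\liminf_kW_k(\xi)\ge\mu$.** We first claim that there is $R_1$ such that
$$\forall b\in\Sigma_1,\ \exists a\in\Sigma,\qquad|a-b|\le R_1\quad\text{and}\quad q\cdot(a-b)\ge\mu.\tag{4.8}$$
Choose $a'\in\Sigma$ with $|a'-b|\le R_0$. The set $\Sigma$ is a finite union of convex polyhedral cones. By Hoffman's error bound for linear inequalities [14], a cone containing $a'$ also contains a point $a''$ with $q\cdot a''=0$ and $|a''-a'|\le H|q\cdot a'|$, where $H$ depends only on $\Sigma$ and $q$.

Put $R_2=|\mu|+|q|R_0$. If $|q\cdot a'|\le R_2$, take $a=a''$. Otherwise, take the point $a$ of the segment $[a',a'']$ for which $q\cdot(a-a')=R_2$. In both cases (4.8) holds with $R_1=R_0+HR_2$.

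By (4.7), $\varphi(y_k)=\varepsilon_kb_k+o(\varepsilon_k)$ for some $b_k\in\Sigma_1$. Let $a_k$ be given by (4.8), and set $y_k'=\varphi^{-1}(\varepsilon_ka_k)\in\Gamma$. Then
$$y_k'-y_k=\varepsilon_k(a_k-b_k)+o(\varepsilon_k)=O(\varepsilon_k).$$
Lemma 3.1 gives $V(S_k(y_k'))\le G_k(y_k')$. We expand both sides, using $S_k(y_k)=x_0+\varepsilon_k\xi$, $G_k(y_k)=V_k(x_0+\varepsilon_k\xi)$, the differentiability of $V$ at $x_0$ and (4.6). Along the subsequence, we obtain
$$W_k(\xi)\ge q\cdot(a_k-b_k)+o(1)\ge\mu+o(1).$$

**Step 5. Conclusion.** We have shown that $W_k(\xi)\to\overline W$ for every $\xi$. Hence
$$\frac{V_k(x_0+\varepsilon_k\xi)-V_k(x_0)}{\varepsilon_k}\to\nabla V(x_0)\cdot\xi.$$
By semiconcavity, any cluster point $v$ of the bounded sequence $(\nabla V_k(x_0))$ satisfies $(\nabla V(x_0)-v)\cdot\xi\le L|\xi|^2/2$ for all $\xi$. So $v=\nabla V(x_0)$, and (3.5) ends the proof. $\square$

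### 4.4 An example of divergence

We now show that Theorem 4.2 fails for general Lipschitz interfaces, and that the first term of (4.3) has the right order.

**Theorem 4.3.** *Let $n=3$ and let $\rho$ be any kernel as in Section 3.1. There are a problem satisfying the hypotheses of Section 2.2 and a nonempty open set $O\subset\Omega$, on which $V$ is affine, with the following properties.*

(i) *For every sequence $\varepsilon_k\to0$ and a.e. $x_0\in O$, the sequence $(p_k(0))$ diverges, and $(q_k)$ has a cluster point that is not a limiting normal to $\Gamma$ at any point.*

(ii) *If $\varepsilon_k=2^{-k}$, there is $\sigma>0$ such that, for a.e. $x_0\in O$,*
$$\limsup_{K\to\infty}\sqrt{\frac K{2\log\log K}}\ \Big|\frac1K\sum_{k=1}^Kp_k(0)+\nabla V(x_0)\Big|=\sigma.$$

*Proof.* **Step 1. The data.** Write $x=(y,z,s)\in\mathbb R^3$, and take
$$U=[-1,1],\quad T=4,\quad f_1=(0,u,1),\quad f_2=(0,0,2),\quad g=-s,\quad\psi=s-h(y,z).$$
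Let $\varrho$ be the marginal of $\rho$ in $(y,z)$. Choose $\eta>0$ such that every strip $\{|z-z_0|<\eta\}$ has $\varrho$-mass at most $1/8$, and set $P=24/\eta$. Let $\theta\ge0$ be smooth and supported in $\{1/2\le|z|\le2\}$, with $\sum_{j\in\mathbb Z}\theta(2^jz)=1$ for $z\ne0$. Define
$$h(y,z):=\frac{|z|}4+\beta\sum_{j\in\mathbb Z}2^{-j}\theta(2^jz)\sin\Big(\frac{2\pi2^jy}P\Big).$$
At each point, at most two terms of the sum are nonzero. The function $h$ is Lipschitz, is smooth for $z\neq0$, vanishes for $z=0$, and satisfies $h(2y,2z)=2h(y,z)$. Fix $\beta>0$ so small that
$$1/8\le\operatorname{sgn}(z)\,\partial_zh\le1/2\qquad(z\ne0).\tag{4.9}$$
Then $|z|/8\le h\le|z|/2$, and Assumption 2.1 holds. Let $O=\{|z|<1/2,\ |s+1|<1/4\}$.

**Step 2. The value functions.** Along any process, $\psi$ increases at a rate of at least $1/2$. So every process from $(y,z,s)\in O$ crosses $\Gamma$ before time $3$. If its second coordinate is then $z'$, its cost is $h(y,z')-2s-8$. The value $z'=0$ is attainable, so $O\subset\Omega$ and $V=-2s-8$ on $O$.

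Let $h_k$ be the mollification of $h$ by $\varrho$ at scale $\varepsilon_k$. Then $\psi_k=s-h_k-s_\rho\varepsilon_k$, where $s_\rho$ is the first moment of $\rho$ in $s$. Since $h_k(y,0)\le\varepsilon_k/2$ and $h_k(y,z)\ge(|z|-\varepsilon_k)/8$, the minimizers of $h_k(y,\cdot)$ lie in $[-5\varepsilon_k,5\varepsilon_k]$. They are attainable for large $k$, so
$$V_k=\mu_k(y)+s_\rho\varepsilon_k-2s-8,\qquad\mu_k(y):=\min_zh_k(y,z).$$
The covectors are constant on each arc. For a.e. $x_0\in O$, we thus have
$$p_k(0)=(-\mu_k'(y),0,2),\qquad q_k=(\mu_k'(y),0,-1),\qquad-\nabla V(x_0)=(0,0,2).$$

**Step 3. Proof of (i).** Let $\ell_k$ be the largest integer power of $2$ not exceeding $\varepsilon_k$. In the strip $|z|\le6\varepsilon_k$, only terms with $2^{-j}\le16\ell_k$ contribute to $h$. Hence $\mu_k$ has period $16P\ell_k$.

With $\gamma:=2\pi\beta/P$, we have
$$\partial_yh=\gamma\sum_j\theta(2^jz)\cos(2\pi2^jy/P)\ge-\gamma.$$
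If $|y|\le2\varepsilon_k$ and $|z|\ge\eta\varepsilon_k$, the angles in the nonzero terms are at most $\pi/3$ in absolute value, so $\partial_yh\ge\gamma/2$. By the choice of $\eta$,
$$\partial_yh_k(y,z)\ge\frac78\cdot\frac\gamma2-\frac\gamma8>\frac\gamma4\qquad(|y|\le\varepsilon_k,\ z\in\mathbb R).\tag{4.10}$$
Therefore $\mu_k'\ge\gamma/4$ a.e. on $E_k:=[-\varepsilon_k,\varepsilon_k]+16P\ell_k\mathbb Z$.

The sets $E_k$ have periods tending to zero and densities at least $1/(8P)$. For every $k_1$, the complement of $\bigcup_{k\ge k_1}E_k$ thus has no density point, and is negligible. So, for a.e. $x_0\in O$, the sequence $(q_k)$ has a cluster point $(a,0,-1)$ with $a\ge\gamma/4$. By Corollary 4.1(i), $(0,0,-1)$ is another cluster point. Hence $(p_k(0))$ diverges.

Let $(q^y,q^z,q^s)$ be a Fréchet normal to $\Gamma$. At a point where $z=0$, we have $q^y=0$, because $\Gamma$ contains the $y$-axis. At a point where $z\ne0$, (4.9) gives $|q^z|\ge|q^s|/8$. Every limiting normal satisfies one of these two closed conditions, and $(a,0,-1)$ satisfies neither.

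**Step 4. Proof of (ii).** By homogeneity, $\mu_k(y)=2^{-k}\mu_0(2^ky)$. The function $\mu_0$ is Lipschitz, semiconcave and $16P$-periodic. Hence $F(t):=\mu_0'(16Pt)$ is $1$-periodic, has bounded variation over a period and has zero mean. Moreover, $\mu_k'(y)=F(2^kt)$ with $t=y/(16P)$.

We use the law of the iterated logarithm for the doubling map (see [13]). For such a function $F$, the limit
$$\sigma^2=\lim_{K\to\infty}\frac1K\int_0^1\Big(\sum_{k=1}^KF(2^kt)\Big)^2dt$$
exists and, if $\sigma>0$, then $\limsup_K|\sum_{k\le K}F(2^kt)|/\sqrt{2K\log\log K}=\sigma$ for a.e. $t$.

To check that $\sigma>0$, we use Gordin's decomposition [11]. Let $\mathcal LF(t)=\frac12\big(F(\frac t2)+F(\frac{t+1}2)\big)$. Since $\mathcal L^jF(t)$ is a Riemann sum of $F$, we have $|\mathcal L^jF|\le2^{-j}\operatorname{Var}F$. So $F_1:=\sum_{j\ge1}\mathcal L^jF$ is bounded, and
$$F_0(t):=F(t)+F_1(t)-F_1(2t)$$
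satisfies $\mathcal LF_0=0$. The functions $F_0(2^kt)$ are therefore orthogonal, and $\sigma=\|F_0\|_{L^2(0,1)}$.

If $\sigma$ were zero, the sums $\sum_{k\le K}F(2^kt)$ would be bounded by $2\|F_1\|_\infty$ a.e. But by (4.10), the $K$-th sum is at least $K\gamma/4$ a.e. on a neighborhood of $0$. This contradiction ends the proof. $\square$

**Remark 4.1.** In this example, conditions (i)–(v) give directly $p_k(0)=(-\partial_yh_k(y,z_k),0,2)$, where $z_k$ minimizes $h_k(y,\cdot)$. For initial states with $y=0$, the first component stays below $-\gamma/4$ by (4.10), although $V$ is affine. So the conclusions of Theorem 4.1 can fail at points where $V$ is smooth.

## 5 Discussions and conclusion

Under the hypotheses of Section 2.2, and for almost every initial state in $\Omega$, mollifying the interface does recover the gradient of the value function. It does so in the limit for interfaces of polyhedral type, and in the mean over geometrically decreasing radii for every Lipschitz interface. Theorem 4.3 also shows that the convex hull in the jump condition of [4] cannot be avoided for arbitrary limits of regularized covectors, since these limits may violate the condition with limiting normals.

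The proof of Theorem 4.1 uses the control problem only through the estimates (3.4) and the identity (3.5). It therefore applies to any approximation of a Lipschitz function that has these properties.

We have not treated terminal constraints, nor optimal trajectories that end on the interface. In both cases, our proof of semiconcavity breaks down. We do not know whether divergence on a set of positive measure can occur in dimension two, nor what the best exponent is in Theorem 4.1(ii).
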